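\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\coop}{coop}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Coopetition and Weighted Voting: when cooperation and competition balance in large games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when cooperation and competition cancel out in a large voting game. We consider proper simple games in which all Shapley values are small, and the coopetition indices of Aleandri and Dall'Aglio with the Shapley external distribution and an arbitrary internal one. For games whose effective quota is bounded away from unanimity, we prove that all these indices are small on all non-blocking coalitions if and only if the game is nearly a weighted majority game with small weights or nearly constant-sum. In the first case one weight vector correctly classifies every coalition outside a narrow band around the quota.

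We also prove that the two attitudes come together. A proper game with small Shapley values that is far from both classes, even when votes are noisy, has a non-blocking coalition with a markedly cooperative split and one with a markedly competitive split. The results are uniform in the number of players and assume no symmetry. The constants come from a compactness argument and are not explicit.
\end{abstract}

\section{Introduction}

Two factions of a voting bloc may need each other to pass a bill, or each may be able to replace the other. Which relation prevails depends on the voting rule, so the cohesion of blocs should carry information about the rule itself.
Aleandri and Dall'Aglio \cite{AD1} measured this cohesion by a coopetition index, which is positive for cooperative coalitions and negative for competitive ones. It depends on an internal distribution, which splits the coalition in two, and an external one, which selects the supporting outsiders. In \cite{AD2} they extended the index to singletons and TU-games and axiomatized two of its versions. They had observed in \cite{AD1} that the index is often zero in two examples: the apex game, which is constant-sum, and the symmetric majority games, which are weighted.

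In this paper we show that these examples exhibit the only two ways in which a large voting game can be free of coopetition. We work with proper simple games with small Shapley values, with the Shapley external distribution, and with all internal distributions at once. First, if the effective quota is bounded away from unanimity and every non-blocking coalition has small coopetition, then the game is nearly weighted or nearly constant-sum, and conversely (Theorem \ref{thm:main}). Second, up to noise in the votes, the same conclusion follows if we only exclude cooperative splits, or only competitive ones (Theorem \ref{thm:both}). Every other such game therefore displays both attitudes.

Deciding which simple games are weighted is a classical problem. Elgot \cite{Elgot} and Taylor and Zwicker \cite{TZ} characterize weighted games through trades of players among arbitrarily many coalitions, and Freixas and Kurz \cite{FK} study how far a game can be from weighted. Closest to our conclusion is the work of Einy and Haimanko \cite{EH}, who build on a non-atomic theorem of Einy and Neyman \cite{EN}. They obtain approximate weights when the desirability relation on coalitions is complete and the players form large classes of symmetric players. The combinatorial conditions in these characterizations must hold exactly, whatever the other players do. Our condition concerns only an average over the outsiders, needs to hold only approximately, and involves no classes of players.

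The proof is geometric. The coopetition of a split is the difference between the lengths of two parallel chords of the region where the vote is deadlocked. We show that if this difference has a constant sign, the region is either empty or a flat slab. We use Talagrand's variance inequality \cite{Tal,CEL} to give the region sharp boundaries, in the spirit of Kalai's theorem on Shapley values and thresholds \cite{Kalai,KL}, and the theorem of Kalton and Roberts \cite{KR} to produce the weights.

\section{Basic Notation}\label{sec:notation}

Players form a finite set $N$, and $\one_S$ is the indicator vector of $S\subseteq N$. A real number is identified with the corresponding constant vector, and vectors are compared coordinatewise. For $w\in\mathbb{R}^N$ we write $w(S)=\sum_{j\in S}w_j$.

\begin{definition}
A \emph{simple game} is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $T$ \emph{wins} if $v(T)=1$ and \emph{loses} otherwise. It \emph{blocks} if $N\setminus T$ loses, and it is \emph{deadlocked} if it blocks and loses. The game is \emph{proper} if every winning coalition blocks, and \emph{constant-sum} if winning and blocking coalitions coincide.
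\end{definition}

For $x\in[0,1]^N$, let each player $j$ join a coalition independently with probability $x_j$. The probability $f(x)$ that this coalition wins is Owen's multilinear extension of $v$ \cite{Owen}. The probability that it blocks is $f^*(x)=1-f(1-x)$. Both functions are nondecreasing. We put
\[
g=f^*-f,
\]
so that $g(1-x)=g(x)$. In a proper game $g$ is the probability of deadlock. We write $x^{j\to b}$ for $x$ with its $j$-th coordinate replaced by $b$. Thus $\partial_jf(x)=f(x^{j\to1})-f(x^{j\to0})$, and the Shapley value is $\phi_j=\int_0^1\partial_jf(t)\,dt$.

The Shapley external distribution of a coalition $S$ is
\[
q^r_S(T)=\int_0^1t^{|T|}(1-t)^{|N\setminus S|-|T|}\,dt,\qquad T\subseteq N\setminus S .
\]
For $R\subseteq S$ put
\[
J_S(R)=\sum_{T\subseteq N\setminus S}q^r_S(T)\,v(R\cup T)=\int_0^1f(\one_R+t\one_{N\setminus S})\,dt .
\]
For disjoint $S_1,S_2$ with union $S$ put
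\[
I(S_1,S_2)=J_S(S)+J_S(\emptyset)-J_S(S_1)-J_S(S_2)\in[-1,1].
\]
This is the Shapley interaction index \cite{GR} of the two parts, each treated as one player. It is zero if a part is empty.

\begin{definition}[\cite{AD1,AD2}]
Let $|S|\ge2$ and let $p_S$ be a distribution on the partitions of $S$ into two non-empty parts. The \emph{coopetition index} of $S$ is
\[
\mathcal{C}^v_{p,q^r}(S)=\sum_{\{S_1,S_2\}}p_S(\{S_1,S_2\})\,I(S_1,S_2).
\]
For a singleton, $\mathcal{C}^v_{p,q^r}(\{j\})=\phi_j$.
\end{definition}

Two internal distributions are obtained by drawing a number $\xi$, placing each member of $S$ in $S_1$ independently with probability $\xi$, and conditioning on both parts being non-empty. The choice $\xi=1/2$ gives the \emph{Uniform Shapley} index $\mathcal{C}_{SU}$, and $\xi$ uniform on $[0,1]$ gives the \emph{Shapley--Owen} index $\mathcal{C}_{SO}$.

We recall the two results on which the proofs rely.

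\begin{theorem}[Talagrand's inequality in Gaussian space \cite{Tal,CEL}]\label{thm:tal}
There is an absolute constant $K$ such that every Lipschitz function $h$ of finitely many independent standard Gaussian variables satisfies
\[
\Var h\le K\sum_j\frac{\|\partial_jh\|_2^2}{1+\log(\|\partial_jh\|_2/\|\partial_jh\|_1)},
\]
where terms with $\partial_jh=0$ are omitted.
\end{theorem}

\begin{theorem}[Kalton and Roberts \cite{KR}]\label{thm:kr}
Let $\mu:2^N\to\mathbb{R}$ satisfy $\mu(\emptyset)=0$ and $|\mu(A\cup B)-\mu(A)-\mu(B)|\le\Delta$ for all disjoint $A,B$. Then there is $w\in\mathbb{R}^N$ with $|\mu(A)-w(A)|\le45\Delta$ for all $A\subseteq N$.
\end{theorem}

\section{Coopetition and deadlock}

For vectors $a,d\ge0$ with $a+d\le1$, define
\[
\ell(a,d)=\int_0^1g(a+td)\,dt .
\]
In a proper game, $\ell(\one_R,\one_D)$ is the probability of deadlock when $R$ votes yes, the members of $D$ vote yes with a common probability drawn uniformly from $[0,1]$, and the others vote no.

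\begin{proposition}\label{prop:chord}
Let $(S_1,S_2,D)$ be a partition of $N$, with empty parts allowed. Then
\begin{equation}\label{eq:chord}
I(S_1,S_2)=\ell(\one_{S_1},\one_D)-\ell(0,\one_D).
\end{equation}
If each player $j$ is placed independently in $S_1$ with probability $a_j$, in $D$ with probability $d_j$, and in $S_2$ otherwise, then
\begin{equation}\label{eq:chordavg}
\E\, I(S_1,S_2)=\ell(a,d)-\ell(0,d).
\end{equation}
\end{proposition}

\begin{proof}
Let $S=S_1\cup S_2$ and $R\subseteq S$. Since $f^*(\one_R+t\one_D)=1-f(\one_{S\setminus R}+(1-t)\one_D)$, we have $\ell(\one_R,\one_D)=1-J_S(S\setminus R)-J_S(R)$. This gives \eqref{eq:chord}, and \eqref{eq:chordavg} follows because $g$ is multilinear.
\end{proof}

It is easy to say when the index vanishes exactly on all coalitions.

\begin{proposition}\label{prop:exact}
A simple game is constant-sum if and only if $\mathcal{C}_{SO}(S)=0$ for all $S$ with $|S|\ge2$. The same holds for $\mathcal{C}_{SU}$.
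\end{proposition}

\begin{proof}
A constant-sum game has $g=0$, and hence $I=0$. Conversely, let $t$ be uniform on $[0,1]$ and independent of $\xi$. By \eqref{eq:chordavg} with $a=\xi(1-d)$, the multilinear polynomial
\[
P(d)=\E\,g(\xi+(t-\xi)d)-\E\,g(td)
\]
vanishes at every vertex of the cube, so $P=0$. Suppose that $g$ has degree $m\ge1$. Then $m$ is even, because $g(1-x)=g(x)$. The part of $P$ of degree $m$ is that of $g$ multiplied by $\E(t-\xi)^m-\E t^m<0$, a contradiction. So $g$ is constant and equals $g(0)=0$.
\end{proof}

In particular every supermajority rule has some coopetition, as the grand coalition already shows. The question of interest concerns the coalitions that cannot impose an outcome alone. In a proper game these are the non-blocking ones.

\begin{definition}
For a proper simple game $v$ put
\[
\coop(v)=\max I(S_1,S_2),\qquad \comp(v)=\max\big(-I(S_1,S_2)\big),
\]
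where both maxima run over disjoint, possibly empty, $S_1,S_2$ whose union does not block. Put also
\[
\pow(v)=\max_j\phi_j,\qquad \theta(v)=1-\int_0^1f(t)\,dt .
\]
We call $\theta(v)$ the \emph{effective quota}.
\end{definition}

The numbers $\coop(v)$, $\comp(v)$ and $\pow(v)$ are all at most $\varepsilon$ exactly when $|\mathcal{C}^v_{p,q^r}(S)|\le\varepsilon$ for every $p$ and every $S$ that is a singleton or does not block. If a coalition wins when it has at least $m$ of the $n$ players, then $\theta(v)=m/(n+1)$. In every proper game
\begin{equation}\label{eq:quota}
2\theta(v)-1=\ell(0,1)\ge0 .
\end{equation}

\subsection{Two classes of games without coopetition}

\begin{definition}\label{def:near}
Let $v$ be a proper simple game and $\delta>0$.
\begin{enumerate}[i)]
\item The game is \emph{$\delta$-weighted} if there is a probability vector $w$, with entries at most $\delta$, such that $w(T)\ge\theta(v)-\delta$ for every winning $T$ and $w(T)\le\theta(v)+\delta$ for every losing $T$.
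\item The game is \emph{$\delta$-constant-sum} if $\ell(\one_R,\one_D)\le\delta$ for every winning $D$ and every $R\subseteq N\setminus D$.
\end{enumerate}
\end{definition}

A $\delta$-weighted game is $2\delta$-weighted in the sense of \cite{EH}. Condition ii) says that deadlock is unlikely whenever the undecided voters form a winning coalition, however the others have voted.

\begin{proposition}\label{prop:converse}
If $v$ is $\delta$-weighted or $\delta$-constant-sum, then $\coop(v)$ and $\comp(v)$ are at most $56\sqrt\delta$.
\end{proposition}

\begin{proof}
We may assume $\delta\le1/4$. In the constant-sum case \eqref{eq:chord} gives the bound $\delta$. In the weighted case, write $\theta=\theta(v)$, let $D=N\setminus S$ win, and put $u=w(D)\ge\theta-\delta\ge1/4$. For $R\subseteq S$ put $t_R=(\theta-w(R))/u$. Since $w(R)\le1-u\le\theta+\delta$, we have $-4\delta\le t_R\le1+4\delta$.

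A coalition drawn with probabilities $\one_R+t\one_D$ has a weight with mean $\theta+(t-t_R)u$ and variance at most $\delta/4$. By Chebyshev's inequality,
\[
\big|f(\one_R+t\one_D)-\one_{\{t>t_R\}}\big|\le\min\Big\{1,\frac{\delta/4}{(u|t-t_R|-\delta)_+^2}\Big\}.
\]
The integral of the right side over the real line is $(2\delta+2\sqrt\delta)/u$. Hence $|J_S(R)-(1-t_R)|\le12\delta+8\sqrt\delta\le14\sqrt\delta$. The four terms $1-t_R$ cancel in $I(S_1,S_2)$.
\end{proof}

The next lemma shows that a nearly constant-sum game has only fragile deadlocks: a blocking coalition is likely to win once a few random outsiders join it.

\begin{lemma}\label{lem:sprinkle}
Let $v$ be proper, with $\ell(0,\one_D)\le\eta$ for every winning $D$. Then, for all $x\in[0,1]^N$ and $0<\delta\le1$,
\[
f(x+\delta(1-x))\ge f^*(x)-2\eta/\delta^2 .
\]
\end{lemma}

\begin{proof}
Both sides are multilinear, so we may take $x=\one_{N\setminus T}$. We may also assume that $T$ loses, since otherwise $f^*(x)=0$. Add players to $T$ one at a time until a winning coalition $D$ is reached, and let $j$ be the last player added. Every subset of $D\setminus\{j\}$ loses, so $g(t\one_D)\ge(1-t)f^*(t\one_T)$. Integrating over $[1-\delta,1]$ gives
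\[
\eta\ge\tfrac{\delta^2}{2}f^*((1-\delta)\one_T)=\tfrac{\delta^2}{2}\big(1-f(x+\delta(1-x))\big).\qedhere
\]
\end{proof}

\section{Extension to limits of large games}\label{sec:limit}

Throughout this section $(N_k,v_k)$ is a sequence of proper simple games with $\pow(v_k)\to0$. We also assume either that $\comp(v_k)\to0$, and then put $\sigma=1$, or that $\coop(v_k)\to0$, and then put $\sigma=-1$.

Fix a free ultrafilter on the positive integers and write $\lim$ for the limit along it. ``For most $k$'' means for all $k$ in some member of the ultrafilter. A limit relation that holds for every sequence of players, coalitions or vectors holds uniformly, because we may choose the worst case in each game.

Let $X$ be the space of sequences $x=(x^k)$, $x^k\in\mathbb{R}^{N_k}$, with $\|x\|=\sup_{k,j}|x^k_j|<\infty$. The numbers $\inf x$ and $\sup x$ are also taken over all $k$ and $j$, and $\osc x=\sup x-\inf x$. We call $x$ \emph{interior} if $\inf x>0$ and $\sup x<1$. For $0\le x\le1$ put
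\[
F(x)=\lim f_k(x^k),\qquad F^*(x)=1-F(1-x),\qquad G=F^*-F\ge0 .
\]
For nondecreasing functions from $[0,1]$ to $[0,1]$, a Riemann sum with $m$ equal steps has error at most $1/m$. So $\lim$ commutes with the integrals of such functions and of their differences. In particular,
\[
L(a,d):=\lim\ell_k(a^k,d^k)=\int_0^1G(a+td)\,dt .
\]
In \eqref{eq:chordavg} the coalition $S_1\cup S_2$ is non-blocking with probability $f(d)$. Our assumption therefore gives
\begin{equation}\label{eq:basic}
\sigma\big(L(a,d)-L(0,d)\big)\ge0\qquad\text{if } F(d)=1,\ a\ge0,\ a+d\le1 .
\end{equation}

A \emph{player} is now a sequence $i=(i_k)$ with $i_k\in N_k$, and $e_i\in X$ is its indicator. Coalitions are sequences in the same way. Put $\partial_iF(x)=F(x^{i\to1})-F(x^{i\to0})$. For interior $x$, the number $F(x)$ is an average of these two values with positive coefficients. Hence
\begin{equation}\label{eq:frozen}
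x\text{ interior},\ F(x)\in\{0,1\}\quad\Longrightarrow\quad F(x^{i\to0})=F(x^{i\to1})=F(x),
\end{equation}
and the same holds for $F^*$.

For $d=1$ the following lemma is Kalai's theorem \cite{Kalai}; see \cite{KL} for its sharp quantitative form.

\begin{lemma}\label{lem:sharp}
Let $d\le1$ and $\inf d>0$. If $\int_0^1\partial_iF(td)\,dt=0$ for every player $i$, then there is $t_0\in[0,1]$ such that $F(td)=0$ for $t<t_0$ and $F(td)=1$ for $t>t_0$. The same holds for $F^*$.
\end{lemma}

\begin{proof}
Work in the $k$-th game. Let $Z_j$ be independent standard Gaussian variables, and let $U_j$ be the Gaussian distribution function evaluated at $Z_j$. Player $j$ arrives at time $U_j/d^k_j$. Let $\tau$ be the minimum of $1$ and the first time at which the players present win. Then $\Prob(\tau\le t)=f_k(td^k)$ for $t<1$.

The events $E_j=\{\tau=U_j/d^k_j<1\}$ are almost surely disjoint, and $\Prob(E_j)=d^k_j\int_0^1\partial_jf_k(td^k)\,dt$. By hypothesis $\pi_k=\max_j\Prob(E_j)$ has limit $0$. The time $\tau$ is a Lipschitz function of the $Z_j$, with $|\partial_j\tau|\le\one_{E_j}/\inf d$ almost everywhere. By the Cauchy--Schwarz inequality, $\|\partial_j\tau\|_1\le\sqrt{\pi_k}\,\|\partial_j\tau\|_2$. Theorem \ref{thm:tal} gives
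\[
\Var\tau\le\frac{K}{(\inf d)^2\big(1+\frac12\log(1/\pi_k)\big)},
\]
which has limit $0$. Take $t_0=\lim\E\tau$. For $F^*$, replace winning by blocking.
\end{proof}

Put $\theta=\lim\theta(v_k)\in[1/2,1]$. Since $\pow(v_k)\to0$, the lemma applies to $d=1$. So, for constants $t$,
\begin{equation}\label{eq:diag}
F(t)=\begin{cases}0,&t<\theta,\\1,&t>\theta,\end{cases}
\qquad
F^*(t)=\begin{cases}0,&t<1-\theta,\\1,&t>1-\theta.\end{cases}
\end{equation}
In the rest of the section we assume $\theta<1$ and put $r=(1-\theta)/\theta\in(0,1]$.

\subsection{A conserved quantity}

Call $d$ \emph{admissible} if it is interior and $F(d)=1$. The next lemma turns the one-sided condition \eqref{eq:basic} into equalities. It is modelled on the potential of Hart and Mas-Colell \cite{HM}, which for the subgame on $D$ equals $\int_0^1f(t\one_D)\,dt/t$.

\begin{lemma}\label{lem:cons}
For every admissible $d$ and every player $i$:
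\begin{enumerate}[i)]
\item $\int_0^1\partial_iG(td)\,dt=0$;
\item $\int_0^1G(td)\,\frac{dt}{t}=\log(1/r)$;
\item $\int_0^1\partial_iG(td)\,\frac{dt}{t}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G_b(x)=G(x^{i\to b})$, and let $H$ be any of $G,G_0,G_1$. By \eqref{eq:frozen} and \eqref{eq:diag},
\begin{equation}\label{eq:vanish}
H(x)=0\quad\text{for interior $x$ with }\sup x<1-\theta\text{ or }F(x)=1,
\end{equation}
while $H(t)=1$ for constants $1-\theta<t<\theta$.

Take $0<\eta<1-\theta$ with $(1+\eta)d$ interior. For small $h$ of either sign, $a=\eta d+he_i$ is allowed in \eqref{eq:basic}. By \eqref{eq:vanish},
\[
L(a,d)=\int_\eta^{1+\eta}\big(G(td)+h\,\partial_iG(td)\big)dt=L(0,d)+h\int_0^1\partial_iG(td)\,dt .
\]
This proves i).

Next, for every admissible $d$ and every $a\ge0$ with $a+d\le1$,
\begin{equation}\label{eq:basicH}
\sigma\int_0^1\big(H(a+td)-H(td)\big)dt\ge0 .
\end{equation}
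For $H=G$ this is \eqref{eq:basic}. For $H=G_b$, apply \eqref{eq:basic} to $a^{i\to b}$ and $d^{i\to0}$, as \eqref{eq:frozen} permits, and use that $G_0(td)$ and $G_1(td)$ have the same integral by i).

We now show that $\Lambda(d)=\int_0^1H(td)\,dt/t$ is constant on admissible points. Let $d\le d'$ be admissible, $e=d'-d$ and $\beta=(1-\theta)/2$. Take $0<h<\min\{\beta,1-\sup d'\}$. Apply \eqref{eq:basicH} with $a=he$ and direction $d+se$, and integrate over $s\in[0,1]$. The integrand vanishes for $t<\beta$ by \eqref{eq:vanish}. It is a linear combination of bounded functions that are monotone in both $s$ and $t$, so we may exchange the integrals. We obtain
\begin{align*}
0&\le\sigma\int_\beta^1\int_0^1\big(H(td+(ts+h)e)-H(td+tse)\big)\,ds\,dt\\
&=\sigma\int_\beta^1\int_0^h\big(H(td'+ue)-H(td+ue)\big)\,du\,\frac{dt}{t}.
\end{align*}
The function $H$ is a difference of nondecreasing functions, and $td\le td+ue\le(t+u/\inf d)d$. So $H(td+ue)\to H(td)$ as $u\downarrow0$, for all but countably many $t$. The same holds for $d'$. Dividing by $h$ and letting $h\downarrow0$ gives $\sigma\Lambda(d)\le\sigma\Lambda(d')$.

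On the other hand, \eqref{eq:vanish} gives $\Lambda(\lambda d)=\int_0^\lambda H(td)\,dt/t=\Lambda(d)$ whenever $\lambda>1$ and $\lambda d$ is interior. Therefore $\Lambda(d')=\Lambda(d)$ if $d\le d'\le\lambda d$. Finitely many such steps along a segment lead from $d$ to a constant $c$ with $\max\{\theta,\sup d\}<c<1$, and $\Lambda(c)=\log(1/r)$. For $H=G$ this is ii). Subtracting the results for $G_1$ and $G_0$ gives iii).
\end{proof}

Say that $F$ \emph{jumps} at an interior point $x$ if $F(x-\eta)=0$ and $F(x+\eta)=1$ for all small $\eta>0$, and likewise for $F^*$. By monotonicity, this can be tested on any line through $x$ whose direction has positive infimum. Note that $F^*$ jumps at $x$ if and only if $F$ jumps at $1-x$.

\begin{corollary}\label{cor:jump}
Let $d$ be admissible. If one of $F$, $F^*$ jumps at a point of the segment $\{td:0<t\le1\}$, then both do, at points $x$ and $rx$ respectively. In particular, if $F$ jumps at any point $x$, then it jumps at $1-rx$.
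\end{corollary}

\begin{proof}
By \eqref{eq:frozen}, the derivatives $\partial_i$ of the function that jumps vanish on the segment, except at one point. By Lemma \ref{lem:cons} i), Lemma \ref{lem:sharp} applies to the other function. Both functions are $0$ for $t<1-\theta$ and $1$ for $t\ge1$, so both jump. Lemma \ref{lem:cons} ii) gives the ratio of the two points. For the last claim take $d=\lambda x$ with $\lambda$ slightly larger than $1$.
\end{proof}

\subsection{Quotas above one half}

\begin{proposition}\label{prop:flat}
Let $1/2<\theta<1$. There are probability vectors $w_k$ on $N_k$, whose largest entries have limit $0$, such that $W(x)=\lim w_k\cdot x^k$ satisfies, for every interior $x$,
\begin{equation}\label{eq:flat}
F(x)=\begin{cases}0,&W(x)<\theta,\\1,&W(x)>\theta.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Here $r<1$. We first construct $W$ and then the weights.

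\medskip\noindent\textbf{Step 1: the threshold is sharp near the diagonal.}
Let $d$ be interior, with $\inf d>\theta$ and $\inf d>r\sup d$. Then $d$ is admissible, and
\[
t_1:=\frac{1-\theta}{\inf d}<\frac{\theta}{\sup d}=:t_2 .
\]
By \eqref{eq:frozen} and \eqref{eq:diag}, the nonnegative functions $\partial_iF^*(td)$ and $\partial_iF(td)$ vanish for $t>t_1$ and for $0<t<t_2$ respectively. By Lemma \ref{lem:cons} i) they have the same integral $m$. By Lemma \ref{lem:cons} iii),
\[
\frac{m}{t_1}\le\int_0^1\partial_iF^*(td)\,\frac{dt}{t}=\int_0^1\partial_iF(td)\,\frac{dt}{t}\le\frac{m}{t_2}.
\]
So $m=0$ for every $i$, and $F$ jumps at a multiple of $d$ by Lemma \ref{lem:sharp}.

Every $x$ close enough in norm to the constant $\theta$ is a multiple of such a $d$. For these $x$, therefore, $F(x)>0$ implies $F(x+\eta)=1$ for all small $\eta>0$. Together with \eqref{eq:diag}, this shows that for every $y\in X$ of small norm there is a unique number $W(y)$ such that
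\[
F\text{ jumps at }\theta+y-W(y).
\]
We have $|W(y)|\le\|y\|$, and $W(y+s)=W(y)+s$ for small constants $s$. Since $1-r\theta=\theta$, Corollary \ref{cor:jump} gives
\begin{equation}\label{eq:homothety}
W(-ry)=-rW(y).
\end{equation}

\medskip\noindent\textbf{Step 2: $W$ is linear.}
Fix $c\in(\theta,1)$ and $0<\eta<1-c$. Let $y,z$ be small, with $W(y)=W(z)=0$, and put
\[
d=\frac{c}{\theta}(\theta+z),\qquad a=\eta d-y-rz,\qquad u=(1-r)z-y .
\]
Then $d$ is admissible, $a\ge0$ and $a+d\le1$. On the line $td$ the function $F$ jumps at $t=\theta/c$, so $F^*$ jumps at $t=(1-\theta)/c$. Thus $L(0,d)=(2\theta-1)/c$.

Consider the parallel line $a+td$ at the times $s_1=(1-\theta)/c-\eta$ and $s_2=\theta/c-\eta$. Both lie in $(0,1)$, and $s_2-s_1=L(0,d)>0$. At time $s_1$ the line is at $1-\theta-y$, where $F^*$ jumps. At time $s_2$ it is at $\theta+u$. If $W(u)<0$, then $F$ remains $0$ beyond $s_2$, so $L(a,d)>L(0,d)$. If $W(u)>0$, then $F$ reaches $1$ before $s_2$, so $L(a,d)<L(0,d)$. Hence \eqref{eq:basic} gives $\sigma W(u)\le0$.

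By \eqref{eq:homothety} the same argument applies to $-ry$ and $-rz$, and gives $-r\sigma W(u)=\sigma W(-ru)\le0$. So $W(u)=0$.

For arbitrary small $y,z$, apply this to $y-W(y)$ and $z-W(z)$. We get
\[
W((1-r)z-y)=(1-r)W(z)-W(y).
\]
The case $y=0$ shows that the first term on the right is $W((1-r)z)$. So $W$ is additive near $0$, and it extends to an additive map on $X$ by $W(x)=mW(x/m)$ for large integers $m$. The extension satisfies $|W(x)|\le\|x\|$ and $W(1)=1$. It is therefore linear, with $\inf x\le W(x)\le\sup x$.

\medskip\noindent\textbf{Step 3: \eqref{eq:flat} holds at every interior point.}
It holds when $\osc x$ is small, because $F$ then jumps at $\theta+x-W(x)$. Fix $1<\lambda<1/r$. It suffices to show that if \eqref{eq:flat} holds for oscillation at most $\omega$, then it holds for oscillation at most $\lambda\omega$.

Let $y$ be interior with $\osc y\le\lambda\omega$. Follow the segment from $0$ to $y$ and then the segment from $y$ to $1$. Both directions have positive infimum, and the oscillation along this path is at most $\lambda\omega$. Let $x$ be the infimum of the points of the path where $F=1$. It is interior by \eqref{eq:diag}. By monotonicity, $F(tx)<1$ for $t<1$ and $F(tx)=1$ for $t$ slightly larger than $1$. Lemma \ref{lem:cons} ii), applied to such a multiple of $x$, gives
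\[
\int_0^1G(tx)\,\frac{dt}{t}=\log(1/r)>\log\lambda .
\]
So $F^*(tx)>0$ for some $t<1/\lambda$. For $0<t\le1/\lambda$ the point $1-tx$ has oscillation at most $\omega$, so \eqref{eq:flat} applies to it. It follows that $t^*=(1-\theta)/W(x)$ is less than $1/\lambda$ and that $F^*$ jumps at $t^*x$. By Corollary \ref{cor:jump}, $F$ jumps at $(t^*/r)x$, and this point must be $x$. Thus $t^*=r$, that is, $W(x)=\theta$. Since $F$ jumps at $x$ and $W$ increases strictly along the path, \eqref{eq:flat} holds at $y$.

\medskip\noindent\textbf{Step 4: the weights.}
With $c\in(\theta,1)$ as above, define, for $T\subseteq N_k$,
\[
\mu_k(T)=\frac{c}{1-c}\int_0^1\big(f_k((1-c)\one_T+tc)-f_k(tc)\big)\,dt .
\]
By \eqref{eq:flat}, $\lim\mu_k(T_k)=W(\one_T)$ for every sequence $T=(T_k)$. As $W$ is additive, the maximum of $|\mu_k(A\cup B)-\mu_k(A)-\mu_k(B)|$ over disjoint $A,B\subseteq N_k$ has limit $0$. Theorem \ref{thm:kr} gives vectors $w_k$ with $\lim w_k(T_k)=W(\one_T)$ for every $T$.

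Since $W(\one_T)\ge0$ and $W(1)=1$, the sum of the negative entries of $w_k$ has limit $0$ and the sum of all entries has limit $1$. Discarding the negative entries and normalizing, we may assume that each $w_k$ is a probability vector. Every $x\in X$ is a norm limit of linear combinations of indicators, so $W(x)=\lim w_k\cdot x^k$.

Finally, suppose $W(e_i)>0$ for some player $i$. Then \eqref{eq:flat} gives $F(\theta+he_i)-F(\theta-he_i)=1$ for small $h>0$, whereas this difference is at most $2h$. So the largest entries have limit $0$.
\end{proof}

\subsection{Quota one half}

\begin{proposition}\label{prop:half}
Let $\theta=1/2$.
\begin{enumerate}[i)]
\item If $\sigma=1$, then $L(0,\one_D)=0$ for every sequence $D$ of winning coalitions.
\item For either sign $\sigma$, we have $F^*(x)\le F(x+\delta)$ whenever $x$ is interior, $\delta>0$ and $x+\delta\le1$.
\end{enumerate}
\end{proposition}

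\begin{proof}
Let $\mathcal{B}$ be the set of $x$ such that, for some $\eta>0$, we have $\eta\le x\le1-\eta$ and $F^*(x-\eta)>F(x+\eta)$. This set is open and invariant under $x\mapsto1-x$. Near each of its points, $G$ is bounded below by a positive constant. Conversely, on a line whose direction has positive infimum, every interior point with $G>0$ belongs to $\mathcal{B}$, except possibly the countably many discontinuities of $F$ and $F^*$ along the line.

For interior $x$ put $\rho(x)=\inf x/\sup x$. If $\rho(x)>1/2$, then $x=td$ with $t<1$, $d$ interior and $\inf d>1/2$. Such a $d$ is admissible. Since $r=1$ and $G\ge0$, Lemma \ref{lem:cons} ii) shows that $G$ vanishes almost everywhere on the segment from $0$ to $d$. Hence
\begin{equation}\label{eq:cone}
\rho(x)>1/2\ \text{ or }\ \rho(1-x)>1/2\quad\Longrightarrow\quad x\notin\mathcal{B}.
\end{equation}

\medskip\noindent\textbf{Case 1: $\sigma=1$.}
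Let $S$ be the complement of $D$ and let $\eta>0$ be small. If $|\xi-1/2|<\eta$ and $2\eta<t<1-2\eta$, then \eqref{eq:cone} applies to $\xi\one_S+t\one_D$. By Fubini's theorem along the lines of direction $1$, we have $G(\xi\one_S+t\one_D)=0$ for almost all such $(\xi,t)$. So $L(\xi\one_S,\one_D)\le4\eta$ for some $\xi$, and \eqref{eq:basic} gives $L(0,\one_D)\le4\eta$. This proves i), and ii) follows from Lemma \ref{lem:sprinkle}.

\medskip\noindent\textbf{Case 2: $\sigma=-1$.}
We show that $\mathcal{B}$ is empty. This gives ii), since then $x+\delta/2\notin\mathcal{B}$.

Suppose $x^0\in\mathcal{B}$, and put $m=\sup x^0$ and $\rho_0=\rho(x^0)$. Fix $t_0\in(m,1)$ and $\eta\in(0,1)$ with $t_0(1+\eta/\rho_0)\le1$. Let $x\in\mathcal{B}$ satisfy $\sup x\le m$ and $\rho(x)\ge\rho_0$, and put
\[
d=x+\eta(\sup x-x),\qquad a=x-t_0d .
\]
Then $x\le d\le(1+\eta/\rho_0)x$, so $a\ge0$, and $a+d\le m+1-t_0\le1$. We claim that
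\begin{equation}\label{eq:descent}
L(0,d)+G(d)>0 .
\end{equation}

Work in the $k$-th game and omit the index $k$. Draw $(S_1,S_2,D)$ as in Proposition \ref{prop:chord}. Let $T$ consist of $S_1$ and of each member of $D$ independently with probability $t$. By \eqref{eq:chord},
\begin{equation}\label{eq:upper}
\int_0^1\Prob(T\text{ is deadlocked and }D\text{ wins})\,dt\le\ell(0,d)+\coop(v).
\end{equation}
Fix $t\in[m,t_0]$ and put $y=a+td$, so that $y\le x\le d$ and $y\le t$. Player $j$ belongs to $T$ with probability $y_j$, to $D$ with probability $d_j$, and to both with probability $td_j\in[y_jd_j,y_j]$. Write $td_j=\beta_jy_j+(1-\beta_j)y_jd_j$ with $\beta_j\in[0,1]$. The pair $(T,D)$ can then be generated as follows, independently for each $j$. Take $U_j$ uniform on $[0,1]$. Let $U_j'=U_j$ with probability $\beta_j$, and let $U'_j$ be a new uniform variable otherwise. Put
\[
T=\{j:U_j\le y_j\},\qquad D=\{j:U_j'\le d_j\},\qquad T'=\{j:U_j'\le y_j\}\subseteq D .
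\]
Given which variables were copied and their values, $T$ and $T'$ are independent and identically distributed. By Jensen's inequality both are deadlocked with probability at least $g(y)^2$. In that event $D$ blocks, so it wins or is deadlocked. The probability in \eqref{eq:upper} is thus at least $g(y)^2-g(d)$, and
\[
\ell(0,d)+g(d)+\coop(v)\ge\int_m^{t_0}g(a+td)^2\,dt\ge\Big(\int_m^{t_0}g(a+td)\,dt\Big)^2 .
\]
The last term has a positive limit, because $a+t_0d=x\in\mathcal{B}$. This proves \eqref{eq:descent}.

Since $\mathcal{B}$ is open, the argument also applies to $\lambda x$ for all $\lambda<1$ close to $1$, and gives $L(0,\lambda d)+G(\lambda d)>0$. So $G(td)>0$ on a set of $t\in(0,1)$ of positive measure, and some such point $x'=td$ belongs to $\mathcal{B}$. It satisfies $\sup x'\le m$ and $1-\rho(x')=(1-\eta)(1-\rho(x))$. Iterating from $x^0$, we reach a point of $\mathcal{B}$ with $\rho>1/2$, contrary to \eqref{eq:cone}.
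\end{proof}

\section{Characterization of the Games without Coopetition}

We start with the games in which both attitudes are weak.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let $v$ be a proper simple game, on any number of players, with $\theta(v)\le1-\delta$. Suppose that
\[
|\mathcal{C}^v_{p,q^r}(S)|\le\varepsilon
\]
for every internal distribution $p$ and every $S$ that is a singleton or does not block. Then $v$ is $\delta$-weighted or $\delta$-constant-sum.

Conversely, if $v$ is $\delta$-weighted or $\delta$-constant-sum, then $|\mathcal{C}^v_{p,q^r}(S)|\le56\sqrt\delta$ for every $p$ and every non-blocking $S$ with $|S|\ge2$.
\end{theorem}

\begin{proof}
The converse is Proposition \ref{prop:converse}. If the first claim fails, take a counterexample $v_k$ for each $\varepsilon=1/k$. Section \ref{sec:limit} applies with both signs $\sigma$, and $\theta<1$. By \eqref{eq:basic}, for every sequence $D$ of winning coalitions with complement $S$,
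\begin{equation}\label{eq:equal}
L(a,\one_D)=L(0,\one_D)\qquad\text{for all }0\le a\le\one_S .
\end{equation}

\medskip\noindent\textbf{Case 1: $\theta=1/2$.}
Proposition \ref{prop:half} i) and \eqref{eq:equal} give $L(\one_R,\one_D)=0$ for all winning $D$ and all $R\subseteq S$. So $v_k$ is $\delta$-constant-sum for most $k$, a contradiction.

\medskip\noindent\textbf{Case 2: $\theta>1/2$.}
Take $w_k$ and $W$ from Proposition \ref{prop:flat}. That result concerns random coalitions, and we must pass to all coalitions. Let $D$ be winning and $u=W(\one_D)$. For $0<t<1$ the point $\frac12\one_S+t\one_D$ is interior, and $W$ takes there the value $\frac12+(t-\frac12)u$. By \eqref{eq:flat} and \eqref{eq:equal},
\begin{equation}\label{eq:length}
L(0,\one_D)=\min\Big\{1,\frac{2\theta-1}{u}\Big\},
\end{equation}
where a positive number divided by $0$ is read as $+\infty$.

We first show that $u\ge\theta$. If $0<t<1$ and $tu<1-\theta$, then $F^*(t\one_D)\le F^*(t\one_D+\eta\one_S)=0$ for small $\eta>0$. Hence
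\[
L(0,\one_D)\le\Big(1-\frac{1-\theta}{u}\Big)_+ .
\]
For $u<\theta$ this contradicts \eqref{eq:length}. So the least weight of a winning coalition has limit at least $\theta$. Since the largest entry of $w_k$ has limit $0$, Chebyshev's inequality now gives $F(x)=0$ whenever $W(x)<\theta$, even if $x$ is not interior. Equivalently, $F^*(x)=1$ whenever $W(x)>1-\theta$.

Next let $T_k$ be a losing coalition of largest weight, chosen maximal under inclusion. Adding one player gives a winning coalition $D_k$. Every winning subset of $D_k$ contains that player, so $F(t\one_D)\le t$. Suppose that $u=W(\one_D)>\theta$. Then $G(t\one_D)=1$ for $(1-\theta)/u<t<\theta/u$, and $G(t\one_D)\ge1-t$ for $t>\theta/u$. Therefore
\[
L(0,\one_D)\ge\frac{2\theta-1}{u}+\frac12\Big(1-\frac{\theta}{u}\Big)^2,
\]
contrary to \eqref{eq:length}. So the largest weight of a losing coalition has limit at most $\theta$. Thus $v_k$ is $\delta$-weighted for most $k$, a contradiction.
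\end{proof}

By \eqref{eq:quota}, a $\delta$-constant-sum game has $2\theta(v)-1\le\delta$. For supermajority rules only the first alternative remains.

\begin{corollary}
Let $v_k$ be proper simple games with $\pow(v_k)\to0$, whose effective quotas lie in a compact subset of $(1/2,1)$. Then $\coop(v_k)$ and $\comp(v_k)$ both tend to $0$ if and only if $v_k$ is $\delta_k$-weighted for some $\delta_k\to0$.
\end{corollary}

We now consider games in which only one of the two attitudes is known to be weak. The conclusion concerns votes that carry some noise.

\begin{definition}
Let $v$ be a proper simple game and $0<\delta<1/2$.
\begin{enumerate}[i)]
\item The game is \emph{$\delta$-weighted up to noise} if there is a probability vector $w$, with entries at most $\delta$, such that for all $x\in[\delta,1-\delta]^N$
\[
w\cdot x\ge\theta(v)+\delta\ \Rightarrow\ f(x)\ge1-\delta,\qquad w\cdot x\le\theta(v)-\delta\ \Rightarrow\ f(x)\le\delta .
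\]
\item The game is \emph{$\delta$-constant-sum up to noise} if $f^*(x)\le f(x+\delta)+\delta$ for all $x\in[\delta,1-\delta]^N$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:both}
For every $0<\delta<1/2$ there is $\varepsilon>0$ with the following property. Let $v$ be a proper simple game, on any number of players, with $\pow(v)\le\varepsilon$. If $v$ is neither $\delta$-weighted up to noise nor $\delta$-constant-sum up to noise, then
\[
\coop(v)>\varepsilon\qquad\text{and}\qquad\comp(v)>\varepsilon .
\]
\end{theorem}

\begin{proof}
Take a counterexample $v_k$ for each $\varepsilon=1/k$. After passing to a subsequence, $\coop(v_k)\to0$ or $\comp(v_k)\to0$, so Section \ref{sec:limit} applies. Each of the following cases gives a contradiction.
\begin{description}
\item[Case 1] $\theta=1/2$. By Proposition \ref{prop:half} ii), $v_k$ is $\delta$-constant-sum up to noise for most $k$.
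\item[Case 2] $1/2<\theta<1$. By Proposition \ref{prop:flat}, $v_k$ is $\delta$-weighted up to noise for most $k$. Indeed, a sequence of points of $[\delta,1-\delta]^{N_k}$ at which $w_k$ fails would violate \eqref{eq:flat}.
\item[Case 3] $\theta=1$. By \eqref{eq:diag}, for most $k$ we have $f_k(1-\delta)\le\delta$ and $\theta(v_k)+\delta>1$. Then $v_k$ is $\delta$-weighted up to noise, with its Shapley value as the weight vector.\qedhere
\end{description}
\end{proof}

Finally, we show that three hypotheses of Theorem \ref{thm:main} cannot be dropped, and that the noise in Theorem \ref{thm:both} is needed.

\begin{proposition}
The first claim of Theorem \ref{thm:main} becomes false after any one of the following changes: omitting the condition on singletons; omitting the bound on the quota; testing only $\mathcal{C}_{SO}$ and $\mathcal{C}_{SU}$; bounding the index only from above.
\end{proposition}

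\begin{proof}
All the games below are proper. In the last three examples $\pow(v)\le1/m$ by symmetry, and $m\to\infty$.

\medskip\noindent\textbf{No condition on singletons:}
Take $17$ players, seven of which are the vertices of a $4$-regular graph. Let the non-blocking coalitions be the empty set, the vertices and the $14$ edges. For an edge $S=\{i,j\}$, counting the absent outsiders gives
\[
16J_S(\emptyset)=1,\qquad 16J_S(\{i\})=16J_S(\{j\})=1+\tfrac{3}{15},\qquad 16J_S(S)=1+\tfrac{5}{15}+\tfrac{7}{105}.
\]
So $\coop(v)=\comp(v)=0$. The game is not weighted, because edges and non-edges of a regular graph have the same average weight. It also has $\theta(v)\ge5/6$, and it meets neither condition of Definition \ref{def:near} for $\delta<1/17$.

\medskip\noindent\textbf{No bound on the quota:}
Divide $3m$ players into triples, and let a coalition win if it has a majority in every triple. A non-blocking $S$ has at most one member in each triple, so $J_S(S)\le\int_0^1(2t-t^2)^m\,dt\to0$. Hence $\coop(v)$ and $\comp(v)$ tend to $0$, while $\theta(v)\to1$. For every probability vector there is a winning coalition of weight at most $2/3$ and a losing one of weight at least $1-1/m$.

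\medskip\noindent\textbf{No arbitrary internal distributions:}
Take three chambers of $3m$ players each. A coalition wins if it holds at least two thirds of at least two chambers, so $\theta(v)\to2/3$. Let $S$ be non-blocking, and let $s\le1/3$ be the median of its three shares. Under the probabilities $\xi\one_S+t\one_{N\setminus S}$ the median share concentrates at $t+(\xi-t)s$. So, uniformly in $S$ and $\xi$,
\[
\int_0^1f(\xi\one_S+t\one_{N\setminus S})\,dt=1-\frac{2/3-\xi s}{1-s}+o(1).
\]
The main term is affine in $\xi$, so $\E I(S_1,S_2)=o(1)$ for the random splits of Section \ref{sec:notation}. When $|S|\ge2$ both parts are non-empty with probability at least $1/3$. Hence $\mathcal{C}_{SO}(S)$ and $\mathcal{C}_{SU}(S)$ tend to $0$ uniformly. Averaging over the symmetries of the game shows that every probability vector admits a winning coalition of weight at most $4/9$ and a losing one of weight at least $7/9-o(1)$.

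\medskip\noindent\textbf{No lower bound on the index:}
Let $N$ be the union of disjoint sets $A$ and $B$ of size $m$. Put
\[
\alpha(T)=\frac{|T\cap A|}{m},\qquad \psi(T)=\frac{\log(1+|T\cap B|)}{\log(1+m)},
\]
and let $T$ win if $\alpha(T)+\psi(T)/10\ge4/5$. Then $\theta(v)\to7/10$. Let $D=N\setminus S$ win and $R\subseteq S$. Keeping each member of $D$ with a fixed probability $t>0$ changes $\psi(R\cup D)$ by $o(1)$ in probability, uniformly in $R$ and $D$. Therefore
\[
J_S(R)=1-\frac{4/5-\alpha(R)-\psi(R\cup D)/10}{\alpha(D)}+o(1),
\]
the fraction being in $[0,1]$. Since $\psi$ is submodular, $\coop(v)\to0$. Splitting $S=B$ in halves gives $I\to-1/10$. By Proposition \ref{prop:converse}, for small $\delta$ and large $m$ the game is neither $\delta$-weighted nor $\delta$-constant-sum.
\end{proof}

\section{Conclusions}

The coopetition index detects the structure of a voting rule. Among proper games with small Shapley values and effective quota away from unanimity, it is small on all non-blocking coalitions, for all internal distributions, exactly when the game is nearly weighted or nearly constant-sum. For supermajority rules this characterizes approximate weighted voting through the cohesion of minorities. A proper game with small Shapley values that is far from both classes even under noise has both cooperative and competitive splits of non-blocking coalitions.

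Two questions remain open. The proof gives no explicit $\varepsilon$, and it would be useful to know how it depends on $\delta$. Moreover, the three-chamber example shows that the Shapley--Owen index alone is small on the non-blocking coalitions of further games, and we have not characterized this larger class.

\end{document}
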